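# The Exact Worst-Case Risk of Least Squares for Estimation of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the first-order asymptotics of the worst-case risk of Least Squares for recovering a convex set in $\mathbb R^d$, $d\ge6$, from noisy values of its support function in random directions. The risk is $\theta_d+o(1)$ times the Gaussian (or multiplier) width of the class, where $\theta_d\in[1/6,1]$ depends on the dimension alone. The width is asymptotic to a constant times a curvature integral times $n^{-2/(d-1)}$. We also characterize the rates that a single set can force: for nonincreasing $a_n$, some fixed set has risk at least $a_nn^{-2/(d-1)}$ for all large $n$ if and only if $\sum a_n/n<\infty$. Both results rest on a deterministic approximation of the estimator, valid uniformly over all convex sets in a ball.

**Keywords:** Least squares, support function, non-Donsker regime, exact asymptotics, homogenization

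## 1 Introduction and main results

Suppose that
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$
with $f$ in a known convex class $\mathcal F$. The Least Squares Estimator (LSE) $\hat f_n$ minimizes $\sum_i(Y_i-h(X_i))^2$ over $h\in\mathcal F$. The simplest upper bound on its expected squared error at the design points is the width
$$\mathcal W_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}Z_n(h),\qquad Z_n(h)=\frac1n\sum_{i=1}^n\xi_ih(X_i).$$
In the non-Donsker regime, where the entropy integral diverges, the width can be polynomially larger than the minimax risk. Whether the LSE is really this inaccurate is a question going back to Birgé and Massart (1993).

Kur, Rakhlin and Guntuboyina (2020) gave conditions under which it is, up to logarithms, and verified them for support functions. For subsets of the unit ball in $\mathbb R^d$, $d\ge6$, they proved that the worst-case risk is at least $C_d\,n^{-2/(d-1)}(\log n)^{-\gamma_d}$. In the closely related problem of convex regression, Kur et al. (2024) obtained a similar bound, and Wang (2026) has removed the logarithm from it. These results determine at most the order of the worst-case risk.

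In this paper we prove that, for support functions, the ratio of the worst-case risk to the width converges. The limit depends neither on the design nor on the noise, and it is at least $1/6$ in every dimension $d\ge6$.

Write $D=d-1$, and let $\nu$ be the uniform probability on $\mathbb S=\mathbb S^{d-1}$. Let $\mathcal H$ be the cone of support functions $h_K(u)=\max_{x\in K}\langle x,u\rangle$ of nonempty compact convex sets, and put $\mathcal H_R=\{h\in\mathcal H:\|h\|_\infty\le R\}$.

**Assumptions.** We take $d\ge6$. The $X_i$ are i.i.d. with law $\mathbb P=p\,\nu$, where $p$ is positive and Lipschitz. The $\xi_i$ are i.i.d., centered, sub-Gaussian, not almost surely zero, and independent of the design. The estimator $\hat f_n$ is any measurable LSE over the whole of $\mathcal H$.

Let $\|\cdot\|$ be the norm of $L^2(\mathbb P)$, and define
$$\mathcal R_n(f)=\mathbb E_f\min\{\|\hat f_n-f\|^2,1\}.$$
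We truncate because, on the exponentially rare event that the design lies in an open hemisphere, there are arbitrarily large minimizers. See Remark 1 for untruncated losses.

For $h=h_K$, let $F_h$ be the density of the absolutely continuous part of the surface area measure of $K$. For smooth $h$ it is the product of the principal radii of curvature. Set
$$\Phi(h)=\int_{\mathbb S}F_h^{1/D}\,p^{1-2/D}\,d\nu .$$
A *band* is a class $\mathcal G=\{h\in\mathcal H:g_-\le h\le g_+\}$, where $g_\pm$ are continuous and $g_-<h_0<g_+$ for some $h_0\in\mathcal H$. Examples are $\mathcal H_R$ and all closed Hausdorff balls of positive radius.

**Theorem 1.** *There are a constant $\theta_d\in[1/6,1]$, depending only on $d$, and a finite constant $\kappa\ge0.22\,\mathbb E|\xi_1|$, depending only on $d$ and the law of $\xi_1$, such that for every band $\mathcal G$,*
$$\lim_{n\to\infty}n^{2/D}\sup_{f\in\mathcal G}\mathcal R_n(f)=\theta_d\,\kappa\max_{\mathcal G}\Phi,\qquad \lim_{n\to\infty}n^{2/D}\,\mathcal W_n(\mathcal G)=\kappa\max_{\mathcal G}\Phi>0.$$
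*In particular, $\sup_{\mathcal G}\mathcal R_n\big/\mathcal W_n(\mathcal G)\to\theta_d$.*

The next theorem identifies what the LSE actually estimates. For $\lambda>0$ and $f\in\mathcal H$, define
$$J_\lambda f=\operatorname*{argmax}_{g\in\mathcal H}\Big\{\Phi(g)-\frac{\|g-f\|^2}{2\lambda}\Big\},\qquad r_\lambda(f)=\|J_\lambda f-f\|^2. \tag{1}$$

**Theorem 2.** *Let $\lambda_n=\kappa n^{-2/D}$ and $\delta=1/(84D^2)$. For every $R$ there is a $C$ such that, for all $n$ and all $f\in\mathcal H_R$,*
$$\mathbb E_f\min\{\|\hat f_n-J_{\lambda_n}f\|^2,1\}\le Cn^{-2/D-2\delta},\qquad|\mathcal R_n(f)-r_{\lambda_n}(f)|\le Cn^{-2/D-\delta}.$$

No smoothness or positive curvature is assumed, and $f$ may vary with $n$.

### 1.1 The ideas behind the proofs

Two length scales matter. At the spacing $n^{-1/D}$ of the design, a support function $g$ can be bent to follow the noise. This raises $Z_n$ by about $\lambda_n\Phi(g)$ at a negligible cost in $L^2$. Least Squares therefore rewards curvature, which leads to (1).

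The error of order $\lambda$ arises at the larger scale $\lambda^{1/4}$, where $J_\lambda$ rounds off fine structure of $f$. We show that (1) splits into independent problems on small cells. An affine change of variables makes all the relevant cells alike, so one nearly least favorable pattern can be copied into each of them. This is why $\theta_d$ is universal.

### 1.2 Discussion: earlier work in the non-Donsker regime

Chatterjee (2014) and Prasadan and Neykov (2024) describe the error of the LSE through local Gaussian widths. Kur, Putterman and Rakhlin (2023) showed that suboptimality is due to bias, and our use of concentration over a net is in their spirit. Theorem 2 identifies that bias.

The closest work is that of Cheng and Zhang (2026), on convex regression over $[0,1]^D$. They prove that the risk is $o(n^{-2/D})$ at each fixed strongly convex $C^{1,1}$ function, and find its exponent when the Hessian is Lipschitz. Several ingredients used below appear in their paper: the integral of $(\det\nabla^2f)^{1/D}$ as the leading term of a local width, averaging of translated fits, joining local fits through supporting planes, and comparison of two penalty levels. The telescoping sum in Section 3.4 is an analogue, in the sample size, of an identity in the noise level due to Pathak and Zhivotovskiy (2026). Subadditivity and blow-up arguments are classical (Yukich, 1998; Fonseca and Müller, 1992).

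To our knowledge, the existence and universality of the worst-case limit, its dimension-free bounds, Theorem 2, and the summability criterion below are new. We obtain $\theta_d$ and $\kappa$ as limits of variational problems, not in closed form. We have not optimized $\delta$, and we do not treat fixed designs or $d\le5$.

## 2 Application: sub-optimality over the unit ball and at a single convex set

Gardner, Kiderlen and Milanfar (2006) bounded the squared error of the LSE by $O_P(n^{-2/(d-1)})$ for $d\ge6$. Guntuboyina (2012) showed that the minimax rate is $n^{-4/(d+3)}$. In the setting of Kur, Rakhlin and Guntuboyina (2020, Corollary 2), Theorem 1 replaces their lower bound by a limit.

**Corollary 1.** *For uniform design, $N(0,1)$ noise and every $d\ge6$, the limit of $n^{2/(d-1)}\sup_{f\in\mathcal H_1}\mathcal R_n(f)$ exists, is finite, and is at least $1/35$.*

The least favorable sets change with $n$. Cheng and Zhang (2026) constructed fixed convex functions on the cube with risk at least $cn^{-2/D}(\log n)^{-1-\zeta}$ for any given $\zeta>0$, and others with an arbitrarily slow gain over $n^{-2/D}$ along a subsequence. Wang (2026) has related examples in Lipschitz regression. Both papers place patterns of different scales in disjoint regions, as we do. The next result gives the exact limit of what a fixed set can do.

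**Corollary 2.** *Under the assumptions of Section 1:*

1. *Every $f\in\mathcal H_R$ satisfies $n^{2/D}\mathcal R_n(f)\to0$ and $\sum_nn^{2/D-1}\mathcal R_n(f)\le C$, with $C$ independent of $f$.*
2. *Let $a_n>0$ be nonincreasing. There is an $f\in\mathcal H_1$ with $\mathcal R_n(f)\ge a_nn^{-2/D}$ for all large $n$ if and only if $\sum_na_n/n<\infty$.*
3. *If $a_n\to0$, then $\mathcal R_n(f)\ge a_nn^{-2/D}$ infinitely often for all $f$ in a dense $G_\delta$ subset of $\mathcal H_1$.*

For example, no fixed set has risk at least $cn^{-2/D}/(\log n\,\log\log n)$ for all large $n$. Such a set does exist if $\log\log n$ is raised to any power above one.

## 3 Proofs

**Notation.** Constants $c,C$ may depend on $d$, $p$, the noise law and a bound $R$ on the sets considered. The empirical norm is $\|\cdot\|_n$, and $q(z)=|z|^2/2$. For a convex function $g$ of $D$ variables, $\mathsf m(g)=(\det\nabla^2g)^{1/D}$, with the Hessian in the sense of Alexandrov. Lemmas 6–8 and the standard facts (F1)–(F4) are in the appendix.

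We use the $2d$ faces of $[-1,1]^d$ as charts, identifying each with $[-1,1]^D$. Let $\pi$ be the radial projection to $\mathbb S$, let $w(y)=(1+|y|^2)^{1/2}$, and let $\omega$ be the area of $\mathbb S$. For $h\in\mathcal H$, the function $\tilde h=w\cdot h\circ\pi$ is convex on the hyperplane of each face. The design density becomes $\bar p=\omega^{-1}w^{-D-1}\,p\circ\pi$. Integrating over all faces, we have by (F2)
$$\Phi(h)=\int\alpha\,\mathsf m(\tilde h),\qquad\|h\|^2=\int\beta\,\tilde h^2,\qquad\alpha=\omega^{-2/D}w^{-1}\bar p^{\,1-2/D},\quad\beta=w^{-2}\bar p .$$
The weights $\alpha,\beta$ are positive and Lipschitz on each face. We write $\Phi(h;A)$ for the integral over $A$ alone.

Let $e_\lambda(f)\ge0$ be the maximum in (1). By (F1) and (F2) it is attained. Strong concavity gives uniqueness and
$$e_\lambda(f)-\Big\{\Phi(g)-\frac{\|g-f\|^2}{2\lambda}\Big\}\ge\frac{\|g-J_\lambda f\|^2}{2\lambda}\qquad(g\in\mathcal H).\tag{2}$$
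Take $g=f$ and use $\Phi(h)\le C\|h\|$. For bounded $f$ and $\lambda$ we obtain
$$r_\lambda(f)\le\lambda\Phi(J_\lambda f)\le C\lambda.\tag{3}$$
Using each of $J_\lambda f$ and $J_{b\lambda}f$ as a competitor in the other problem gives, for $b>1$,
$$\frac{b-1}{2b}\,\frac{r_\lambda(f)}{\lambda}\le e_{b\lambda}(f)-e_\lambda(f)\le\frac{b-1}{2}\,\frac{r_{b\lambda}(f)}{b\lambda}.\tag{4}$$

### 3.1 Proof of Theorem 1

Theorem 2 and the assertions about $\mathcal W_n$ and $\kappa$ are proved in Sections 3.2–3.3, independently of this section. It remains to show that
$$\lim_{\lambda\to0}\ \sup_{f\in\mathcal G}\frac{r_\lambda(f)}{\lambda}=\theta_d\max_{\mathcal G}\Phi,\qquad\frac16\le\theta_d\le1.\tag{5}$$

Call $f\in\mathcal G$ *regular* if $g_-<f<g_+$ and $f$ is smooth with $\nabla^2\tilde f$ positive definite. Move a maximizer of $\Phi$ slightly towards $h_0$, smooth it by Lemma 7, and add a small positive constant. This shows that
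$$\sup_{f\text{ regular}}\Phi(f)=\max_{\mathcal G}\Phi>0.\tag{6}$$

**The model problem.** Let $Q=(0,1)^D$ and $Q_i=(12i\sqrt\varepsilon,1-12i\sqrt\varepsilon)^D$ for $i=1,2,3$. Here $\varepsilon$ is small enough that $|Q_3|\ge3/4$, and constants $C$ do not depend on it. Let $\mathcal P_\varepsilon$ be the set of convex $\phi$ on $Q$ with $|\phi-q|\le\varepsilon$. For $\phi\in\mathcal P_\varepsilon$ put
$$N_\mu(\phi)=\sup_{g\text{ convex on }Q_1}\Big\{\int_{Q_3}\mathsf m(g)-\frac1{2\mu}\int_{Q_1}(g-\phi)^2\Big\}\ge0,$$
and define
$$\Delta_\varepsilon(b)=\limsup_{\mu\to0}\sup_{\phi\in\mathcal P_\varepsilon}\{N_{b\mu}(\phi)-N_\mu(\phi)\},\qquad\Delta(b)=\limsup_{\varepsilon\to0}\Delta_\varepsilon(b).$$
The function $\Delta$ depends only on $d$, and $\Delta(bb')\le\Delta(b)+\Delta(b')$.

**Lemma 1.** *There is $\mu_0=\mu_0(\varepsilon)>0$ such that, for $\mu\le\mu_0$, the supremum defining $N_\mu(\phi)$ may be restricted to those $g\in\mathcal P_{2\varepsilon}$ that equal $\phi$ outside $Q_2$. These satisfy $\int_{Q_3}\mathsf m(g)\le C$. In particular, $0\le\Delta_\varepsilon(b)\le C$.*

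*Proof.* By (F3), $\int_{Q_3}\mathsf m(g)\le C_\varepsilon\|g\|_{L^2(Q_1)}$. So a competitor with nonnegative objective satisfies
$$\|g-\phi\|_{L^2(Q_1)}^2\le2\mu C_\varepsilon\|g\|_{L^2(Q_1)}.$$
It is therefore close to $\phi$ in $L^2(Q_1)$ for small $\mu$, uniformly in $\phi$. By (F3) again, $|g-q|\le2\varepsilon$ on $Q_2$.

Since $8\sqrt2<12$, Lemma 6 gives a convex function on $Q_2$ that equals $g$ on $Q_3$, equals $\phi$ near $\partial Q_2$, and lies between the two. Extend it by $\phi$. The objective has not decreased. Finally, subgradients on $Q_3$ of a member of $\mathcal P_{2\varepsilon}$ are within $C\sqrt\varepsilon$ of $\nabla q$, so (F3) gives the stated bound. ∎

**Cells.** A *cell* is a parallelepiped $E=T(Q)$, with $T$ affine and invertible, whose closure lies in an open face. It comes with an affine function $L$ and positive numbers $\sigma_E,\alpha_E,\beta_E$ such that $|\alpha/\alpha_E-1|\le\varepsilon$ and $|\beta/\beta_E-1|\le\varepsilon$ on $E$. Define
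$$h^E=\frac{\tilde h\circ T-L}{\sigma_E},\qquad\gamma_E=\alpha_E\sigma_E|E|^{1-2/D},\qquad\tau_E=\frac{\beta_E\sigma_E^2|E|}{\gamma_E}.$$
A change of variables gives, for $A\subset Q$ and with factors in $[1-\varepsilon,1+\varepsilon]$,
$$\Phi(h;TA)=(1\pm\varepsilon)\gamma_E\int_A\mathsf m(h^E),\qquad\int_{TA}\beta(\tilde h-\tilde f)^2=(1\pm\varepsilon)\gamma_E\tau_E\int_A(h^E-f^E)^2.\tag{7}$$
A finite family of disjoint cells *fits* $f$ if it covers $\{\mathsf m(\tilde f)>0\}$ up to measure $\varepsilon$ and $|\sum_E\gamma_E-\Phi(f)|\le\varepsilon$.

**Lemma 2 (Localization).** *Let $f_j\to f$ in $\mathcal H_R$ and $\lambda_j\to0$. Suppose that $\mathcal E_j$ fits $f$, and that $f_j^E\in\mathcal P_\varepsilon$ and $\lambda_j\le\mu_0\tau_E$ for all $E\in\mathcal E_j$. Then*
$$\limsup_j\Big|e_{\lambda_j}(f_j)-\sum_{E\in\mathcal E_j}\gamma_EN_{\lambda_j/\tau_E}(f_j^E)\Big|\le C\varepsilon^{1/4}.$$

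*Proof.* For the lower bound on $e_{\lambda_j}(f_j)$, choose in each cell a nearly optimal competitor as in Lemma 1, with nonnegative objective. Both terms of its objective are at most $C$. By (F4) these competitors, extended by $f_j$, form an element of $\mathcal H$. Inserting it in (1) and using (7) gives the bound with error $C\varepsilon$.

For the upper bound, let $g_j=J_{\lambda_j}f_j$. By (3), $g_j\to f$. The surface area measure $S_f$ is singular on $\{F_f=0\}$. So there is a compact $A_0\subset\{F_f=0\}$ with $S_f(A_0)=0$ that exhausts this set up to measure $\varepsilon$. Weak continuity gives $S_{g_j}(A_0)\to0$, hence $\Phi(g_j;A_0)\to0$ by (F2).

The complement of $A_0$ and of the sets $T(Q_3)$ has measure at most $C\sqrt\varepsilon$. By (F2) it contributes at most $C\varepsilon^{1/4}$ to $\Phi(g_j)$. Drop the penalty outside the sets $T(Q_1)$, apply (7), and use $g_j^E$ as a competitor in each cell. The factors $1\pm\varepsilon$ cost at most $C\varepsilon$, because both terms of (1) are bounded by (3). ∎

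**Lemma 3.** *For every $b>1$, $\ \lim_{\lambda\to0}\sup_{\mathcal G}(e_{b\lambda}-e_\lambda)=\Delta(b)\max_{\mathcal G}\Phi$.*

*Proof.* We first construct cells for a given $f$. Almost every $y$ with $\mathsf m(\tilde f)(y)>0$ is a Lebesgue point of $\alpha\,\mathsf m(\tilde f)$ at which $\tilde f$ has a second-order expansion with positive definite Hessian $H$. Take
$$Tz=y+\ell H^{-1/2}z,\qquad\sigma_E=\ell^2,\qquad\alpha_E=\alpha(y),\qquad\beta_E=\beta(y),$$
and let $L$ be the tangent to $\tilde f\circ T$ at $0$. As $\ell\to0$, $f^E\to q$ uniformly and $\gamma_E/\Phi(f;E)\to1$. For each $y$ the shape of these cells is fixed, so Vitali's covering theorem applies (Saks, 1937, Ch. IV). It gives a family $\mathcal E$ that fits $f$ and has $|f^E-q|\le\varepsilon/2$ on all its cells.

*Upper bound.* Let $\lambda_j\to0$ and $f_j\in\mathcal G$. By compactness we may assume $f_j\to f\in\mathcal G$. For large $j$, Lemma 2 applies with the fixed family $\mathcal E$, at both $\lambda_j$ and $b\lambda_j$. Hence
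$$\limsup_j(e_{b\lambda_j}-e_{\lambda_j})(f_j)\le\Delta_\varepsilon(b)\Phi(f)+C\varepsilon^{1/4}.$$
Now let $\varepsilon\to0$.

*Lower bound.* Let $f$ be regular. We can then also require that $|\nabla^2f^E-I|\le\varepsilon/D$ on $Q$, and that the conditions on the weights hold with $\varepsilon/2$. Call such a cell *smooth*. Each axis-parallel subcube of $Q$ of side $\ell$ defines a subcell $E'$, with the same weights, with $\sigma_{E'}=\ell^2\sigma_E$, and with $L$ the tangent at its corner. By Taylor's theorem and the definitions,
$$f^{E'}\in\mathcal P_\varepsilon,\qquad\gamma_{E'}=\ell^D\gamma_E,\qquad\tau_{E'}=\ell^4\tau_E.\tag{8}$$
Given $\phi\in\mathcal P_\varepsilon$, Lemma 6 lets us replace $f^{E'}$ by a member of $\mathcal P_\varepsilon$ that equals $\phi$ on $Q_1$ and $f^{E'}$ near $\partial Q$. We call this *implanting* $\phi$. It yields a support function and changes $f$ by at most $2\varepsilon\sigma_{E'}$.

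Fix $\mu\le\mu_0/b$ and $\phi\in\mathcal P_\varepsilon$ with $N_{b\mu}(\phi)-N_\mu(\phi)\ge\Delta_\varepsilon(b)-\varepsilon$. Divide each $E\in\mathcal E$ into $k^D$ equal subcells, where $k=\lceil(\mu\tau_E/\lambda)^{1/4}\rceil$. By (8), the subcells fit $f$, and $\lambda/\tau_{E'}\to\mu$ as $\lambda\to0$. Multiplying $\beta_{E'}$ by $1+o(1)$, we make this ratio exactly $\mu$.

Implant $\phi$ in every subcell. The resulting functions $f_\lambda$ tend to $f$, so they lie in $\mathcal G$ for small $\lambda$. Since $N_\mu(\phi)$ depends only on $\phi|_{Q_1}$, Lemma 2 gives
$$\liminf_{\lambda\to0}(e_{b\lambda}-e_\lambda)(f_\lambda)\ge\Delta_\varepsilon(b)\Phi(f)-C\varepsilon^{1/4}.$$
Take the upper limit as $\varepsilon\to0$ and use (6). ∎

*Proof of (5).* Let $\underline\theta\le\bar\theta$ be the lower and upper limits of $\sup_{\mathcal G}r_\lambda/(\lambda\max_{\mathcal G}\Phi)$. By (3) and upper semicontinuity of $\Phi$, $\bar\theta\le1$. By (4) and Lemma 3,
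$$\frac{2\Delta(b)}{b-1}\le\underline\theta\le\bar\theta\le b\,\frac{2\Delta(b)}{b-1}.$$
Letting $b\downarrow1$ shows that both limits equal
$$\theta_d:=\lim_{b\downarrow1}\frac{2\Delta(b)}{b-1},$$
which depends only on $d$. Also $\Delta(b)\le k\Delta(b^{1/k})$ for every $k$, so
$$\Delta(b)\le\tfrac12\theta_d\log b.\tag{9}$$

For the lower bound on $\theta_d$, let $\phi_k(z)$ be the sum over $i$ of the piecewise linear interpolants of $z_i^2/2$ on the grid of mesh $1/k$. It is affine on each grid cube. The function $\phi_k-q$ is at most $D/(8k^2)$ in absolute value, and its variance on $Q$ is $vk^{-4}$ with $v=D/720$.

For large $k$, we have $\phi_k\in\mathcal P_\varepsilon$, and all grid cubes meeting $Q_2$ lie in $Q_1$. Apply Lemma 8 to $g-\phi_k$ on each of these cubes and use Cauchy–Schwarz. With $B=4\cdot10^5/D$, every convex $g$ on $Q_1$ satisfies
$$\int_{Q_2}\mathsf m(g)\le k^2\sqrt B\,\|g-\phi_k\|_{L^2(Q_1)}.\tag{10}$$
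This inequality and the competitor $g=q+\text{const}$ give
$$|Q_3|-\frac{v}{2\mu k^4}\le N_\mu(\phi_k)\le\frac{B\mu k^4}{2}.$$
Take $\mu=1/(6Bk^4)$ and $b=36Bv=20000$. Then $N_{b\mu}(\phi_k)-N_\mu(\phi_k)\ge|Q_3|-1/6$, so $\Delta(20000)\ge5/6$. Since $\log20000<10$, (9) gives $\theta_d\ge1/6$. ∎

### 3.2 Proof of Theorem 2 and of the width asymptotics

Let $t_0$ be a large constant, and set
$$s=n^{-1/D},\qquad t_0\le t\le s^{-1/14},\qquad\eta=t^2s^2,\qquad\rho=t^4s.$$
For $g\in\mathcal H$ define
$$U_n(g)=\max\{Z_n(h-g):h\in\mathcal H,\ \|h-g\|_\infty\le\eta\},\qquad\bar U_n(g)=\mathbb EU_n(g).$$
The functional $U_n$ is concave and upper semicontinuous. It does not decrease when a member of $\mathcal H$ is added to $g$.

Let $g_\rho$ be the rotational average of Lemma 7. A rotation of size $\rho$ moves $\mathbb P$ by at most $C\rho$ in total variation. By coupling, it changes $\bar U_n$ by at most $C\eta\rho$. Concavity therefore gives
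$$\bar U_n(g)\le\bar U_n(g_\rho)+C\eta\rho.\tag{11}$$

**Lemma 4.** *Let $\mathcal N\subset\mathcal H_R$ satisfy $\log|\mathcal N|\le C\eta^{-D/2}$, and put*
$$\Xi=\max_{g\in\mathcal N}\big\{|Z_n(g)|+|U_n(g)-\bar U_n(g)|\big\}.$$
*Then $\mathbb E\Xi\le Cs^2t^{-1/2}$.*

*Proof.* Deleting the $i$-th summand changes $U_n(g)$ by at most $\eta|\xi_i|/n$. So its martingale increments are bounded by $\eta(|\xi_i|+\mathbb E|\xi_i|)/n$, and $U_n(g)-\bar U_n(g)$ is sub-Gaussian with scale $C\eta/\sqrt n$. The maximal inequality, Dudley's bound and (F1) give
$$\mathbb E\Xi\le\frac C{\sqrt n}\Big(\eta^{1-D/4}+\int_0^\infty\max(x,\eta)^{-D/4}dx\Big)\le Cs^2t^{2-D/2}.$$
The claim follows because $D\ge5$. ∎

The next lemma defines $\kappa$. Its proof is in Section 3.3.

**Lemma 5.** *There is a finite $\kappa$, depending only on $d$ and the noise law, such that for all $g\in\mathcal H_R$,*
$$|s^{-2}\bar U_n(g_\rho)-\kappa\Phi(g_\rho)|\le Ct^{-1/(3D)}.$$

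For the rest of this subsection let $n$ be large, $t=s^{-1/14}$, and $\chi_n=s^2t^{-1/(3D)}=n^{-2/D-2\delta}$. Let $\mathcal N$ be an $\eta$-net of $\mathcal H_R$ in the uniform norm, as provided by (F1). If $g\in\mathcal N$ is within $\eta$ of $h$, then (11) and Lemma 5 give
$$Z_n(h)\le\lambda_n\Phi(g_\rho)+\Xi+C\chi_n.\tag{12}$$

**The width.** For $h\in\mathcal G$, the function $g_\rho$ in (12) is within $o(1)$ of $\mathcal G$. Upper semicontinuity and Lemma 4 give $\limsup s^{-2}\mathcal W_n(\mathcal G)\le\kappa\max_{\mathcal G}\Phi$. Conversely, if $g$ is regular, then $\mathcal W_n(\mathcal G)\ge\bar U_n(g_\rho)$ for large $n$. Lemmas 5 and 7 and (6) give the matching lower bound.

To bound $\kappa$ from below, take the uniform design. Then $\max_{\mathcal H_1}\Phi=1$, by Jensen's inequality and monotonicity of surface area. Let $h$ be the support function of $\operatorname{conv}(\{0\}\cup\{X_j:\xi_j>0\})$. Let $\Upsilon$ be the distance from $X_1$ to $\{X_j:j\ge2,\ \xi_j>0\}$. Then
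$$\mathbb EZ_n(h)=\mathbb E\,\xi_1(h(X_1)-1)=\tfrac12\mathbb E|\xi_1|\cdot\mathbb E\min\{\Upsilon^2/2,1\}.$$
Since $\omega$ exceeds the volume of the unit ball of $\mathbb R^D$, we have $\liminf_n\Pr(\Upsilon>xs)\ge e^{-x^D}$. Fatou's lemma gives
$$\kappa\ge\tfrac14\Gamma(1+2/D)\,\mathbb E|\xi_1|\ge0.22\,\mathbb E|\xi_1|.$$

**The estimator.** For a fixed function $u$ with $|u|\le2$, Bernstein's inequality gives $|\|u\|_n-\|u\||\le C\sqrt{x/n}$ with probability at least $1-2e^{-x}$. Apply this to all differences from an $n^{-2/(D+4)}$-net of $\mathcal H_1$, and note that $n^{-2/(D+4)}\le s/t$ for $D\ge5$. We obtain an event $\Omega$, of probability at least $1-Ce^{-c\sqrt n}$, on which $\|\xi\|_n\le C$ and
$$\big|\|h-h'\|_n-\|h-h'\|\big|\le Cs/t\qquad(h,h'\in\mathcal H_1).\tag{13}$$
By homogeneity, (13) extends to any fixed $\mathcal H_R$.

We work on $\Omega$. For unit $v$, the function $\langle v,\cdot\rangle_+$ lies in $\mathcal H_1$, so its empirical norm is at least $c$. By (F1), $\|\hat f_n\|_\infty\le C\|\hat f_n\|_n\le C\|Y\|_n\le C$. Put $\bar f=J_{\lambda_n}f$. Enlarge $R$ so that $\hat f_n,\bar f\in\mathcal H_R$, and add $\bar f_\rho$ to $\mathcal N$. The functions $\hat f_n$ and $\bar f$ maximize, respectively,
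$$\hat\Psi(h)=Z_n(h)-\tfrac12\|h-f\|_n^2,\qquad\Psi(h)=\lambda_n\Phi(h)-\tfrac12\|h-f\|^2.$$
We have $\|\bar f-f\|\le Cs$ by (3). Also $\eta\le s/t$, and Lemma 7 gives $\|g_\rho-g\|\le C\rho^{3/2}=Cs/t$ for all $g\in\mathcal H_R$.

Let $h'$ attain $U_n(\bar f_\rho)$. By Lemmas 5 and 7 and (13),
$$\hat\Psi(\hat f_n)\ge\hat\Psi(h')\ge\Psi(\bar f)-\Xi-C\chi_n.$$
Next choose $g\in\mathcal N$ within $\eta$ of $\hat f_n$. By (13),
$$\|\hat f_n-f\|_n^2\ge\|g_\rho-f\|^2-C(s/t)\|g_\rho-f\|.$$
Together with (12), this gives
$$\hat\Psi(\hat f_n)\le\Psi(g_\rho)+\Xi+C\chi_n+C(s/t)\|g_\rho-\bar f\|.$$
By (2), $\Psi(\bar f)-\Psi(g_\rho)\ge\frac12\|g_\rho-\bar f\|^2$. Combining these inequalities yields $\|g_\rho-\bar f\|^2\le C(\Xi+\chi_n)$. Hence $\|\hat f_n-\bar f\|^2\le C(\Xi+\chi_n)$ on $\Omega$.

Lemma 4 and the bound on $\Pr(\Omega^c)$ prove the first assertion of Theorem 2. The second follows from (3) and the triangle inequality for $\min\{\|\cdot\|,1\}$. Small $n$ are covered by increasing $C$. ∎

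**Remark 1.** The theorems also hold for the untruncated loss $\|\hat f_n-f\|_n^2$: use (13) on $\Omega$, and $\|\hat f_n-f\|_n\le2\|\xi\|_n$ off it. They hold for the untruncated population loss if $f\in\mathcal H_R$ and the LSE is computed over $\mathcal H_{R'}$ with a fixed $R'>R$. Indeed, the loss is then bounded, and the competitor $h'$ lies in $\mathcal H_{R'}$ for large $n$.

### 3.3 Proof of Lemma 5

*Step 1: a Poisson problem.* Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^D$, with independent marks $\xi_y$ distributed as $\xi_1$. For positive definite $H$, let $\mathcal U(H,M)$ consist of all $u:\mathbb R^D\to[-M,M]$ such that $u(y)+y^\top Hy/2$ is convex. Put
$$V_M(A)=\mathbb E\sup_{u\in\mathcal U(I,M)}\sum_{y\in\Pi\cap A}\xi_yu(y).$$
This set function is translation invariant, subadditive, and at most $M|A|\,\mathbb E|\xi_1|$. It is monotone because the marks are centered. By Lemma 6, it is additive on finitely many sets at mutual distances at least $8\sqrt M$.

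Let $A,A^+$ be parallelepipeds, with $A^+$ containing the $8\sqrt M$-neighborhood of $A$. Cover a large cube by translates of $A$, and pack it with translates of $A^+$. This shows that $\Lambda(M)=\lim_{L\to\infty}L^{-D}V_M([0,L]^D)$ exists and that
$$\Lambda(M)|A|\le V_M(A)\le\Lambda(M)|A^+|.$$
The numbers $\kappa_M=\omega^{2/D}\Lambda(M)$ are nondecreasing in $M$. Define $\kappa=\sup_M\kappa_M$.

Now take intensity $n'$ and the class $\mathcal U(H,\eta')$, and let $a=(\det H)^{1/D}$. Substitute $z=(n')^{1/D}a^{-1/2}H^{1/2}y$. The expected supremum over a cube $A$ then lies between
$$a\,(n')^{1-2/D}\,\Lambda\big(\eta'(n')^{2/D}/a\big)\,|A|\tag{14}$$
and the same expression with $|A^+|$ in place of $|A|$. Here $A^+$ is the cube $A$ enlarged on each side by $8\sqrt{\eta'/\lambda_{\min}(H)}$. The same distance is the margin needed to apply Lemma 6 in these coordinates.

*Step 2: decomposition into cubes.* Divide the faces into equal cubes $A$ of side $\ell\asymp t^3s$, with centers $y_A$. Let $H_A=\nabla^2\tilde g_\rho(y_A)$, and let $o_A$ be the supremum of the operator norm of $\nabla^2\tilde g_\rho-H_A$ on the concentric cube $3A$. The matrix $\nabla^2\tilde g_\rho$ is a block of $w^{-1}(\nabla^2g_\rho)\circ\pi$. So Lemma 7 gives
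$$\sum_A|A|\,|H_A|\le C,\qquad\sum_A|A|\,o_A\le C\ell/\rho\le C/t.\tag{15}$$

Replace the sample size by a Poisson variable of mean $n$. On each cube, freeze at $y_A$ both the density $\bar p$ and the factor $1/w$ multiplying $\tilde h-\tilde g_\rho$ in the noise sum. By coupling, this changes $\bar U_n(g_\rho)$ by at most $C\eta(n^{-1/2}+\ell)\le Cs^2/t$. Call the new quantity $U^*$. The intensity on $A$ is now $n_A=n\bar p(y_A)$, and
$$n^{-1}w(y_A)^{-1}n_A^{1-2/D}=s^2\omega^{2/D}\alpha(y_A).$$

For the upper bound, let $H_A^+=H_A+(o_A+1/t)I$. An admissible $u=\tilde h-\tilde g_\rho$ satisfies $|u|\le C\eta$ on $3A$, and $u+y^\top H_A^+y/2$ is convex there. The gluing margin is at most $C\sqrt{\eta t}\le\ell/t$. Gluing $u$ to zero shows that it agrees on $A$ with a member of $\mathcal U(H_A^+,C\eta)$. Optimizing on each cube separately and using (14), we get
$$s^{-2}U^*\le(1+C/t)\,\kappa_{Ct^3}\sum_A\alpha(y_A)|A|(\det H_A^+)^{1/D}.$$

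For the lower bound, let $H_A^-=H_A-o_AI$, and call $A$ good if $t^{-1}I\preceq H_A^-\preceq tI$. Let $A^-$ be the concentric cube of side $\ell(1-4/t)$. On each good cube, choose $u_A\in\mathcal U(H_A^-,\eta)$ nearly optimal for the marked points in $A^-$, using only those points. Glue it to zero so that it is unchanged on $A^-$ and supported inside $A$. By (F4), $\tilde g_\rho+\sum_Au_A$ defines an admissible support function. The remaining points contribute zero in expectation. Hence
$$s^{-2}U^*\ge(1-C/t)\,\kappa_{ct}\sum_{A\text{ good}}\alpha(y_A)|A|(\det H_A^-)^{1/D}.$$

We claim that both sums equal $\Phi(g_\rho)+O(t^{-1/D})$. For positive semidefinite matrices,
$$|(\det H)^{1/D}-(\det H')^{1/D}|\le C|H-H'|^{1/D}(|H|+|H'|)^{1-1/D}.$$
By Hölder's inequality and (15), replacing $\nabla^2\tilde g_\rho$ by $H_A$, by $H_A^+$, or on good cubes by $H_A^-$ therefore costs $O(t^{-1/D})$. A bad cube has $\lambda_{\min}(H_A)\le o_A+1/t$ or $|H_A|>t$. Cubes of the first kind contribute $O(t^{-1/D})$ by the same estimate. Those of the second kind have total volume at most $C/t$, and (F2) applies. This proves the claim, and so
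$$\kappa_{ct}\big(\Phi(g_\rho)-Ct^{-1/D}\big)-\frac Ct\le s^{-2}\bar U_n(g_\rho)\le\kappa_{Ct^3}\big(\Phi(g_\rho)+Ct^{-1/D}\big)+\frac Ct.\tag{16}$$

*Step 3: convergence of $\kappa_M$.* As $\kappa_M$ does not involve the design, we may take $p=1$. The average of $g\in\mathcal H_1$ over all rotations is a constant in $[0,1]$. Concavity and monotonicity give $\bar U_n(g)\le\bar U_n(1)$. By homogeneity and Lemma 4,
$$(1+\eta)^{-1}\bar U_n(1)\le\mathcal W_n(\mathcal H_1)\le\bar U_n(1)+Cs^2t^{-1/2}.$$
The middle term does not depend on $t$. Use the left inequality at a fixed $t'$ and the right one at a fixed $t$, apply (16) with $g=1$, and let $n\to\infty$:
$$\kappa_{ct'}\big(1-C(t')^{-1/D}\big)-C/t'\le\kappa_{Ct^3}(1+Ct^{-1/D})+Ct^{-1/2}.$$
Letting $t'\to\infty$ shows that $\kappa<\infty$ and $\kappa-\kappa_M\le CM^{-1/(3D)}$. Inserting this in (16) proves the lemma. ∎

### 3.4 Proofs of Corollaries 1 and 2

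Corollary 1 follows from $\max_{\mathcal H_1}\Phi=1$ and $0.22\sqrt{2/\pi}/6>1/35$. We turn to Corollary 2.

*Part 1.* The function $e_\lambda(f)$ is nonnegative and monotone in $\lambda$. By (4), $r_\lambda(f)/\lambda\le4(e_{2\lambda}-e_\lambda)(f)\to0$. Since $1-\lambda_n/\lambda_{n-1}\ge2/(Dn)$, (4) also gives
$$\sum_{n\ge2}\frac{r_{\lambda_n}(f)}{n\lambda_n}\le D\sum_{n\ge2}\big(e_{\lambda_{n-1}}(f)-e_{\lambda_n}(f)\big)\le De_{\lambda_1}(f)\le C.$$
Both claims now follow from Theorem 2, because $\sum n^{-1-\delta}<\infty$.

*Part 2.* Necessity follows from Part 1. For sufficiency, fix a small $\varepsilon$, a pattern $\phi=\phi_j\in\mathcal P_\varepsilon$ for which (10) holds, and a smooth cell $E$ for the constant support function $1/2$. Put $\tau_k=16^{-k}\tau_E$ and $I_k=\{n:\tau_k\le\lambda_n<16\tau_k\}$. For large $k$, $n_k=\min I_k\asymp4^{kD}$, so $\sum_ka_{n_k}<\infty$ by condensation. Choose a summable sequence $b_k$ with $b_k/(a_{n_k}+k^{-2})\to\infty$.

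For each $k\ge k_0$, select $\lceil b_k2^{kD}\rceil$ open dyadic subcubes of $Q$ of side $2^{-k}$, all of them disjoint. This can be done greedily once $k_0$ is so large that the total volume is below one. Implant $\phi$ in all the corresponding subcells. The modifications converge uniformly, and for large $k_0$ their limit $f$ lies in $\mathcal H_1$.

Let $E'$ be a subcell of level $k$, let $\lambda\ge\tau_k$, and put $g=(J_\lambda f)^{E'}$. We claim that $\|g-\phi\|_{L^2(Q_1)}\ge c_0$, where $c_0>0$ depends only on $d,\varepsilon,j$.

Otherwise, for $c_0$ small, (10) gives $\int_{Q_2}\mathsf m(g)\le1/4$, and (F3) gives $|g-q|\le2\varepsilon$ on $Q_2$. By Lemma 6 we can modify $g$ inside $Q_2$ so that it equals $q$ on $Q_3$ and stays within $3\varepsilon$ of $\phi$ on $Q_2$. By (7), the objective in (1) increases by at least
$$\gamma_{E'}\Big[\tfrac34(1-\varepsilon)-(1+\varepsilon)\big(\tfrac14+\tfrac92\varepsilon^2\big)\Big]>0.$$
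This contradicts optimality and proves the claim.

Summing over the subcells of level $k$ and using (7) and (8), we get $r_{\lambda_n}(f)\ge cb_k\lambda_n$ for $n\in I_k$. By Theorem 2, $n^{2/D}\mathcal R_n(f)\ge cb_k-Cn^{-\delta}\ge a_n$ for all large $k$ and all $n\in I_k$.

*Part 3.* The proximal map $J_\lambda$ is nonexpansive, so $r_\lambda$ is continuous. With $C$ from Theorem 2, the sets
$$\bigcup_{n\ge m}\{f\in\mathcal H_1:n^{2/D}r_{\lambda_n}(f)>a_n+Cn^{-\delta}\},\qquad m\ge1,$$
are therefore open. They are dense by (5), since every nonempty open subset of $\mathcal H_1$ contains a band. Baire's theorem completes the proof. ∎

## Appendix A Auxiliary results and basic facts

**Lemma 6 (Gluing).** *Let $f,g$ be convex on an open convex set $U$, both within $\varepsilon$ of $q$, and let $A\subset U$. There is a convex $h$ on $U$ with $\min(f,g)\le h\le\max(f,g)$ that equals $g$ on $A$ and equals $f$ at distance at least $8\sqrt\varepsilon$ from $A$.*

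*Proof.* Let $l_x$ be a supporting affine function at $x$, of $g$ if $\operatorname{dist}(x,A)<4\sqrt\varepsilon$ and of $f$ otherwise. Put $h=\sup_{x\in U}l_x$. Then $h$ is convex and lies between $\min(f,g)$ and $\max(f,g)$. Moreover,
$$l_x(y)=2l_x\Big(\frac{x+y}2\Big)-l_x(x)\le q(y)-\frac{|x-y|^2}4+3\varepsilon.$$
So $l_x(y)\le\min(f,g)(y)$ whenever $|x-y|\ge4\sqrt\varepsilon$. This gives both equalities. ∎

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi(0)>0$. Let $O$ be a random rotation whose Haar density $\psi_\rho$ is proportional to $\psi(|O-I|_{HS}^2/\rho^2)$. Put $g_\rho(u)=\mathbb Eg(Ou)$. Derivatives below are those of the homogeneous extension.

**Lemma 7 (Smoothing).** *For $g\in\mathcal H_R$ and $0<\ell\le\rho\le1$, the function $g_\rho\in\mathcal H_R$ is smooth, and*
$$\|g_\rho-g\|_\infty\le C\rho,\qquad\|g_\rho-g\|^2\le C\rho^3,\qquad\Phi(g_\rho)\ge\Phi(g)-C\rho,$$
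$$\int|\nabla^2g_\rho|\,d\nu\le C,\qquad\int\sup_{u'\in\mathbb S,\,|u'-u|\le\ell}|\nabla^2g_\rho(u')-\nabla^2g_\rho(u)|\,d\nu(u)\le C\ell/\rho.$$

*Proof.* The first bound holds because $g$ is Lipschitz. The third follows from concavity of $\Phi$ and the Lipschitz property of $p$. Differentiating the kernel shows that $g\mapsto g_\rho$ is continuous from $C^0(\mathbb S)$ to each $C^k(\mathbb S)$. For the remaining bounds we may therefore assume that $g$ is smooth. Then
$$\int|\nabla^2g|\,d\nu\le\int\operatorname{tr}\nabla^2g\,d\nu=D\int g\,d\nu\le DR,$$
and likewise for $g_\rho$.

Write $O=e^A$ with $A$ skew-symmetric and $|A|\le C\rho$. The rotations $O$ and $O^{-1}$ have the same law. The second derivative of $x\mapsto g(e^{xA}\,\cdot)$ has $L^1(\nu)$ norm at most $C\rho^2$. Thus $\|g_\rho-g\|_{L^1}\le C\rho^2$, which with the first bound gives the second.

Finally, write $u'=O_0u$ with $|O_0-I|\le C\ell$. Then
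$$O_0^\top\nabla^2g_\rho(u')\,O_0=\int O^\top\nabla^2g(Ou)\,O\ \psi_\rho(OO_0^{-1})\,dO.$$
The difference $|\psi_\rho(OO_0^{-1})-\psi_\rho(O)|$ is at most $C\ell/\rho$ times the uniform density on $\{|O-I|\le C\rho\}$. So the supremum in the last bound is at most $C\ell/\rho$ times the average of $|\nabla^2g(Ou)|$ over this set. Integrate over $u$. ∎

**Lemma 8.** *For $D\ge5$, every convex $g$ on $Q=(0,1)^D$ satisfies*
$$\Big(\int_Q\mathsf m(g)\Big)^2\le\frac{4\cdot10^5}{D}\int_Qg^2.$$

*Proof.* By dilation about the center, mollification and Fatou's lemma, we may assume that $g$ is smooth on $\bar Q$. Put $x_i=z_i(1-z_i)$, $G=\prod_jx_j^{-2/D}$ and $m=2-2/D$. The numbers $x_i^2G$ have product one. Apply Hadamard's inequality and the AM–GM inequality, then integrate by parts twice. The boundary terms vanish because $m>1$, and we get
$$\int_Q\mathsf m(g)\le\frac1D\sum_i\int_Qx_i^2G\,\partial_{ii}g=\frac mD\int_Qg\,G\sum_i\zeta_i,\qquad\zeta_i=m-1-(4m-2)x_i.$$
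By monotonicity of power means,
$$\int_QG^2=\Big(\int_0^1(z(1-z))^{-4/D}dz\Big)^D\le\mathrm B(\tfrac15,\tfrac15)^5\le10^5.$$
Under the probability density proportional to $G^2$, the $z_i$ are independent $\mathrm{Beta}(1-4/D,1-4/D)$ variables. Each $\zeta_i$ has mean $2/(3D-8)$ and takes values in an interval of length at most $3/2$. Hence
$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le\frac{9D}{16}+\frac{4D^2}{(3D-8)^2}\le D.$$
The Cauchy–Schwarz inequality and $m\le2$ finish the proof. ∎

**Basic facts** (see Schneider, 2014, unless otherwise indicated).

**(F1)** Each $h\in\mathcal H$ is $\|h\|_\infty$-Lipschitz, and $h\ge\|h\|_\infty\langle v,\cdot\rangle$ for some unit vector $v$. Hence $\|h\|_\infty\le C\|h\|$, the class $\mathcal H_R$ is compact, and uniform and $L^2$ convergence agree on $\mathcal H$. The $\eta$-entropy of $\mathcal H_R$ in the uniform norm is at most $C\eta^{-D/2}$ (Bronshtein, 1976).

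**(F2)** The surface area measure $S_h$ is weakly continuous in $h$, and its mass is at most $\omega\|h\|_\infty^D$. In a chart it is $w$ times the Monge–Ampère measure of $\tilde h$, whose absolutely continuous part has density $\det\nabla^2\tilde h$ (McCann, 1997). Thus $F_h\circ\pi=w^{D+2}\det\nabla^2\tilde h$. Hölder's inequality gives
$$\Phi(h;A)\le C\,\nu(A)^{1-1/D}S_h(A)^{1/D}.$$
The functional $\Phi$ is homogeneous of degree one, and it is concave by Minkowski's determinant inequality. It is upper semicontinuous, because the integral of a nonnegative, continuous, concave, sublinearly growing function of the density is upper semicontinuous under weak convergence of measures (Ambrosio, Fusco and Pallara, 2000, Theorem 2.34).

**(F3)** Let $g$ be convex on a bounded open convex set $U$. Then $\int_A\det\nabla^2g\le|\partial g(A)|$ for Borel $A\subset U$. On each compact subset of $U$, the uniform norm and the Lipschitz constant of $g$ are at most a constant times $\|g\|_{L^2(U)}$. Consequently, convex functions that are bounded in $L^2(U)$ and sufficiently close in that norm are uniformly close on a given compact subset.

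**(F4)** If $\tilde h$ is changed on a compact subset of an open face and remains convex, the result again defines a support function. Indeed, its homogeneous extension is continuous and locally convex on $\mathbb R^d\setminus\{0\}$, hence convex.
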